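# A One-Time Pad Proof of Privacy for Multi-Round Lagrange-Coded Neural Network Training

Claude

*Autonomous unpublished manuscript*

***Abstract*— CLOVER, a protocol of Lu, Basaran, and Güler, lets $N$ users train a neural network so that no $T$ of them learn anything about the other users' data beyond the final model. Its privacy theorem was originally established by a stage-by-stage entropy calculation. We give a short proof that uses only polynomial interpolation and the one-time pad. When each random polynomial is sampled through its values at the adversaries' points, every private message they receive is itself a random coin. Each broadcast is then either padded by coins they never see, or can be interpolated from what they already have. The proof covers arbitrary data distributions, any number of rounds, all coalitions of at most $T$ users, and the messages of final model recovery. We also show that the MDS property on which the protocol relies does not follow from the distinctness of its public parameters, and we determine exactly which coalitions the protocol protects against.**

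***Index Terms*— Information-theoretic privacy, Lagrange coded computing, secure multi-party computation, collaborative training.**

## I. Introduction

Lagrange coding [2] allows a group of users to compute on sensitive data while each of them holds only an evaluation of a random polynomial. Multiplications raise the degree of this polynomial, so an iterative algorithm must reduce the degree repeatedly. Lu, Basaran, and Güler [1] introduced Double Lagrange Coding (DLC) for this purpose and built the training protocol CLOVER on it. Their main theorem [1, Theorem 1] states that the protocol reveals nothing to $T$ colluding users beyond their own data and the final model.

The obstacle to a short proof is that the adversaries' messages are correlated across layers and rounds through a nonlinear computation. In [1, App. C], this is handled by splitting a mutual information over five stages and matching upper and lower entropy bounds in each, which takes about one hundred numbered equations.

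In this work we avoid tracking these correlations. A broadcast in DLC lies on a polynomial of degree at most $M$. The adversaries compute $T$ of its values themselves, so only $M+1-T$ further values can carry information. The mask has exactly $M+1-T$ further degrees of freedom, which pad those values whatever the underlying computation is. Our contributions are as follows.

- We give a self-contained proof of the privacy theorem. It considers a single execution of the protocol and computes no entropy.
- We treat explicitly the coalitions of fewer than $T$ users, and the messages of final model recovery, which are not among the five stages of [1, App. C].
- We make the theorem's MDS assumption precise. Privacy against a coalition holds if and only if a certain submatrix has full row rank. A simple choice of parameters ensures this for all coalitions, whereas merely distinct parameters do not.

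## II. Related Work

The building blocks of CLOVER have a long history. Lagrange encoding is the packed version [4] of Shamir's secret sharing [3]. Degree reduction with a pair of random sharings, generated in batches by a Vandermonde matrix, is due to Damgård and Nielsen [5]; see also [6]. Earlier Lagrange-coded training protocols include [7] and [8].

The ideas in our proof are also classical. Any $T$ shares of a secret are uniform [2], [3], [4], and a masked opening acts as a one-time pad [5]. Completing an output sharing from the output and the adversaries' shares is the usual last step in simulating the protocol of Ben-Or, Goldwasser, and Wigderson [9], [10]. The redundancy between offline shares and broadcasts already appears in [1, (167)–(168)], where it is used to recover the former from the latter. We use it in the opposite direction. What we add is a choice of coins that reduces the whole argument to two short observations.

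The closest short proof that we know is that of Kim, Pham, Kruglik, and Kiah [11, Sec. V-A], for a different protocol of Damgård–Nielsen type. They first determine the conditional distribution of the masks given the adversaries' shares. They then couple a real and a simulated execution by shifting the masks, maintain an invariant on every wire, and correct the output shares. Comparing two executions is also the basis of the input-independence approach of Haagh *et al.* [12]. Our proof needs none of these steps.

## III. Problem Formulation

### A. Notation and Preliminaries

All computations take place in $\mathbb F_p$ for an odd prime $p$. We write $[N]=\{1,\dots,N\}$, and $\odot$ for the entrywise product. The parallelization degree is $K\ge1$ and the privacy threshold is $T$. We set $\kappa=K+T-1$ and assume $N\ge 3\kappa+1$, as required for decoding. The points $\alpha_1,\dots,\alpha_N,\beta_1,\dots,\beta_{K+T}\in\mathbb F_p$ are public and distinct.

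Polynomials have matrix coefficients. By *interpolation* we mean the fact that evaluation at $M+1$ distinct points is a bijection from polynomials of degree at most $M$ to $(M+1)$-tuples of values.

The *secrets* of a polynomial $u$ are $u(\boldsymbol\beta)=(u(\beta_1),\dots,u(\beta_K))$. An *encoding* of a $K$-tuple $s$ is a polynomial drawn uniformly among those of degree at most $\kappa$ with secrets $s$. A user *deals* $u$ by privately sending $u(\alpha_j)$ to each user $j\in[N]$, itself included.

Random contributions are combined using distinct public $\lambda_1,\dots,\lambda_{N-T}\in\mathbb F_p$. Let $\boldsymbol\Lambda$ be the $(N-T)\times N$ matrix with entries $\lambda_r^{i-1}$. For matrices or polynomials $A_1,\dots,A_N$ of equal size, define

$$
\boldsymbol\Lambda[A_i]=\begin{bmatrix}\sum_{i\in[N]}\lambda_1^{i-1}A_i\\ \vdots\\ \sum_{i\in[N]}\lambda_{N-T}^{i-1}A_i\end{bmatrix}. \tag{1}
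$$

The matrix $\boldsymbol\Lambda$ is *MDS* if every $N-T$ of its columns are linearly independent. As in [1], matrix dimensions are assumed divisible by $K$ or $N-T$ wherever they are split.

### B. Multi-Party Neural Network Training

User $i$ holds data $\mathbf D_i=(\mathbf X_i,\mathbf Y_i)$, with one column of features and one column of labels per sample. The data $\mathbf D=(\mathbf D_1,\dots,\mathbf D_N)$ may have any joint distribution. Let $\mathbf X$ and $\mathbf Y$ collect all the columns.

The model at round $t$ is $\mathbf W(t)=(\mathbf W_1(t),\dots,\mathbf W_{L+1}(t))$, where $L\ge 1$ is the number of hidden layers. Starting from $\mathbf U_0=\mathbf X$, round $t$ computes

$$
\begin{aligned}
\mathbf Z_l&=\mathbf W_l(t)\mathbf U_{l-1}, & \mathbf U_l&=\mathbf Z_l\odot\mathbf Z_l,\\
\mathbf E_{L+1}&=2(\mathbf Z_{L+1}-\rho_t\mathbf Y), & \mathbf E_l&=2\mathbf Z_l\odot(\mathbf W_{l+1}^{\mathrm T}(t)\mathbf E_{l+1})\quad(l\le L),\\
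\mathbf G_l&=\mathbf E_l\mathbf U_{l-1}^{\mathrm T}, & \mathbf W_l(t+1)&=\sigma_t\mathbf W_l(t)-\tau_t\mathbf G_l.
\end{aligned}\tag{2}
$$

The scalars $\rho_t,\sigma_t,\tau_t$ are public. This form includes both the basic update [1, (83)] and its integer version [1, App. E]. After $J\ge1$ rounds, the final model $\mathbf W(J)$ is a function of $(\mathbf D,\mathbf W(0))$.

### C. Threat Model and Information-Theoretic Privacy

A set $\mathcal T$ of at most $T$ users follows the protocol and pools its information. The honest users form $\mathcal H=[N]\setminus\mathcal T$, and $\boldsymbol\Lambda_{\mathcal H}$ denotes the submatrix of their columns. The *view* $\mathcal M_{\mathcal T}$ consists of the adversaries' randomness and all messages that they send or receive. Privacy means that

$$
I\big(\mathbf D_{\mathcal H};\mathcal M_{\mathcal T}\mid \mathbf D_{\mathcal T},\mathbf W(J)\big)=0. \tag{3}
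$$

We include the broadcasts of all $N$ users in the view. Under any fixed dropout pattern that permits decoding, the surviving users interpolate the same polynomials and the adversaries see fewer messages. Hence (3) covers dropouts as well.

## IV. Double Lagrange Coding

We restate the mechanism of [1, Secs. IV and V-E] in terms of polynomials. A *call* starts from a polynomial $f$ of degree at most $M$, where $M\in\{2\kappa,3\kappa\}$ and user $j$ holds $f(\alpha_j)$. It applies a linear map $\pi$ to the secrets. For degree reduction, denoted by $\mathrm{DLC}$, the map $\pi$ is the identity. For gradient aggregation, denoted by $\mathrm{DLC}_\Sigma$, it replaces each of the $K$ secrets by their sum.

*(Offline)* Using fresh randomness, each user $i$ deals a uniform polynomial $\phi_i$ of degree at most $M$, and an encoding $\psi_i$ of $\pi(\phi_i(\boldsymbol\beta))$. Each user $j$ then computes the values at $\alpha_j$ of $\phi=\boldsymbol\Lambda[\phi_i]$ and $\psi=\boldsymbol\Lambda[\psi_i]$.

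*(Online)* Each user $j$ broadcasts $\varphi(\alpha_j)$, where

$$
\varphi=f-\phi,\qquad \deg\varphi\le M. \tag{4}
$$

The users interpolate $\varphi$. Let $h$ be the polynomial of degree at most $\kappa$ that has secrets $\pi(\varphi(\boldsymbol\beta))$ and vanishes at $\beta_{K+1},\dots,\beta_{K+T}$. The output of the call is $f'=\psi+h$, and user $j$ computes $f'(\alpha_j)$. By linearity,

$$
\deg f'\le\kappa,\qquad f'(\boldsymbol\beta)=\pi(\phi(\boldsymbol\beta))+\pi(\varphi(\boldsymbol\beta))=\pi(f(\boldsymbol\beta)). \tag{5}
$$

## V. Training With CLOVER

The protocol of [1, Sec. V] consists of the following steps.

*(Dataset and label encoding)* User $i$ splits the columns of $\mathbf X_i$ and $\mathbf Y_i$ into $K$ shards, and deals encodings $x_i$ and $y_i$ of these shards. Let $x=[x_1\cdots x_N]$ and $y=[y_1\cdots y_N]$.

*(Model initialization)* For each layer $l$, user $i$ draws a uniform matrix $\mathbf W_{l,i}(0)$ and deals an encoding $w_{l,i}$ of $K$ copies of it. Every secret of $w_l=\boldsymbol\Lambda[w_{l,i}]$ equals the initial weight matrix $\mathbf W_l(0)=\boldsymbol\Lambda[\mathbf W_{l,i}(0)]$.

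*(Gradient computation and model update)* With $u_0=x$, the users carry out round $t$ on their evaluations of

$$
\begin{aligned}
z_l&=\mathrm{DLC}(w_lu_{l-1}), & u_l&=z_l\odot z_l,\\
e_{L+1}&=2(z_{L+1}-\rho_t y), & e_l&=\mathrm{DLC}\big(2z_l\odot(w_{l+1}^{\mathrm T}e_{l+1})\big)\quad(l\le L),\\
g_l&=\mathrm{DLC}_\Sigma(e_lu_{l-1}^{\mathrm T}), & w_l&\leftarrow\sigma_tw_l-\tau_tg_l.
\end{aligned}\tag{6}
$$

The degree bound is $M=2\kappa$ for the call that produces $z_1$, and $M=3\kappa$ for all other calls.

*(Final model recovery)* After $J$ rounds, each user $j$ announces $w_l(\alpha_j)$ for every $l$.

By (5), evaluating (6) at $\beta_k$ performs (2) on the $k$-th shard, and $\mathrm{DLC}_\Sigma$ adds up the gradients of the shards. By induction on the rounds, the final polynomials satisfy

$$
\deg w_l\le\kappa,\qquad w_l(\beta_k)=\mathbf W_l(J)\quad\text{for all }k\in[K]. \tag{7}
$$

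## VI. Motivating Example

Consider one call with $N=5$, $K=T=1$, and $M=3$, in which user 5 is the adversary. Each cubic $\phi_i$ can be generated by drawing its values at $\alpha_1,\alpha_2,\alpha_3,\alpha_5$. Each line $\psi_i$ can be generated by drawing its value at $\alpha_5$, since $\psi_i(\beta_1)=\phi_i(\beta_1)$ is then known.

The private messages to user 5 are now just the coins drawn at $\alpha_5$. The broadcasts of users 1, 2, and 3 are padded by the honest coins at $\alpha_1,\alpha_2,\alpha_3$. User 5 computes its own broadcast, and the broadcast of user 4 lies on the cubic through these four values. The general proof follows the same pattern.

## VII. Theoretical Analysis

**Theorem 1 (Information-Theoretic Privacy):** *If $\boldsymbol\Lambda$ is MDS, then CLOVER satisfies (3) for every data distribution and every coalition $\mathcal T$ with $|\mathcal T|\le T$. More generally, (3) holds for any such coalition with $\operatorname{rank}\boldsymbol\Lambda_{\mathcal H}=N-T$.*

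*Proof:* Pick $N-T$ honest users whose columns of $\boldsymbol\Lambda$ are independent, and let $\mathcal S$ be the set of remaining users. Then $\mathcal T\subseteq\mathcal S$ and $|\mathcal S|=T$. Since the chosen columns form an invertible matrix,

$$
\boldsymbol\Lambda[A_i]\text{ is uniform if }(A_i)_{i\notin\mathcal S}\text{ is uniform and }(A_i)_{i\in\mathcal S}\text{ is fixed.} \tag{8}
$$

For each call, fix a set $\mathcal R$ of $M+1-T$ users outside $\mathcal S$. This is possible because $N\ge M+1$.

*(Choice of coins)* Draw the following *coins* uniformly, independently of each other and of $\mathbf D$:

- the matrices $\mathbf W_{l,i}(0)$;
- the values of each $\phi_i$ at the $M+1$ points $\alpha_j$, $j\in\mathcal S\cup\mathcal R$;
- the values of each encoding $x_i,y_i,w_{l,i},\psi_i$ at the $T$ points $\alpha_j$, $j\in\mathcal S$.

Recover each $\phi_i$ from its coins, and then each encoding from its coins and its $K$ secrets. Interpolation is a bijection, so the dealt polynomials have exactly the distribution prescribed by the protocol.

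The *hidden* coins are the $\mathbf W_{l,i}(0)$ with $i\notin\mathcal S$, and the $\phi_i(\alpha_j)$ with $i\notin\mathcal S$ and $j\in\mathcal R$. Let $\mathbf C$ list all the other coins. Let $\mathbf B$ list the broadcasts $\varphi(\alpha_j)$, $j\in\mathcal R$, of all calls.

*(Interpolation)* We claim that $\mathcal M_{\mathcal T}$ is a function of $(\mathbf C,\mathbf B,\mathbf D_{\mathcal T},\mathbf W(J))$. The list $\mathbf C$ contains every value dealt to a user in $\mathcal S$. Together with $\mathbf D_{\mathcal T}$, it also determines every polynomial dealt by an adversary, and hence the adversaries' randomness.

It remains to find the public messages. A user's computations in (6) involve only the values dealt to it and the polynomials $\varphi$ opened so far. We can therefore run the users in $\mathcal S$ through the calls in order. In each call they produce $T$ values of $\varphi$, and $\mathbf B$ supplies $M+1-T$ more, which determines $\varphi$ by (4). At the end they hold $T$ values of each $w_l$, and $\mathbf W(J)$ supplies $K$ more, which determines $w_l$ by (7). This proves the claim.

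*(One-time pad)* Condition on $(\mathbf D,\mathbf C)$, and reveal the hidden coins in order of use. Those of the initialization make $\mathbf W(0)$ uniform, by (8). When a call begins, its input $f$ and all earlier broadcasts are already fixed, while its own hidden coins are still uniform. By (8), the masks $\phi(\alpha_j)=\boldsymbol\Lambda[\phi_i(\alpha_j)]$, $j\in\mathcal R$, are then independent and uniform, and so are the broadcasts $f(\alpha_j)-\phi(\alpha_j)$, $j\in\mathcal R$.

Thus $(\mathbf W(0),\mathbf B)$ is uniform given $(\mathbf D,\mathbf C)$. Since $\mathbf C$ is independent of $\mathbf D$, the four variables $\mathbf D,\mathbf C,\mathbf W(0),\mathbf B$ are mutually independent. As $\mathbf W(J)$ is a function of $(\mathbf D,\mathbf W(0))$, the pair $(\mathbf C,\mathbf B)$ is independent of $(\mathbf D,\mathbf W(J))$. The claim now gives

$$
I\big(\mathbf D_{\mathcal H};\mathcal M_{\mathcal T}\mid\mathbf D_{\mathcal T},\mathbf W(J)\big)\le I\big(\mathbf D_{\mathcal H};\mathbf C,\mathbf B\mid\mathbf D_{\mathcal T},\mathbf W(J)\big)=0.\qquad\square
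$$

*Remark 1:* The proof also gives a perfect simulator. Draw $(\mathbf C,\mathbf B)$ uniformly, and run the interpolation step with $\mathbf D_{\mathcal T}$ and $\mathbf W(J)$.

We next examine the hypothesis on $\boldsymbol\Lambda$. In [1], randomness generation is described as using an MDS matrix, but the $\lambda_r$ are only required to be distinct. The proof there treats $\mathcal H=[N-T]$, for which $\boldsymbol\Lambda_{\mathcal H}$ is an invertible Vandermonde matrix, and asserts that other coalitions behave in the same way. For other coalitions, however, $\boldsymbol\Lambda_{\mathcal H}$ can be singular, and then privacy fails. The hypothesis of Theorem 1 therefore cannot be weakened.

**Theorem 2 (Necessity of the Rank Condition):** *If $|\mathcal T|\le T$ and $\operatorname{rank}\boldsymbol\Lambda_{\mathcal H}<N-T$, then for some data distribution the mutual information in (3) is at least $1-1/p$ bits.*

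*Proof:* See the Appendix. □

For example, let $N=4$, $K=T=1$, $p\ge11$, and $(\lambda_1,\lambda_2,\lambda_3)=(1,2,-3)$. Then $(-5,4,1)\boldsymbol\Lambda=(0,0,20,0)$, so Theorem 2 applies to $\mathcal T=\{3\}$.

*Remark 2:* The MDS property can always be obtained at no cost. Take $\lambda_r=\gamma^{r-1}$, where $\gamma$ generates $\mathbb F_p^\times$. The entries of $\boldsymbol\Lambda$ are then $(\gamma^{i-1})^{r-1}$, and the nodes $\gamma^{i-1}$, $i\in[N]$, are distinct because $p>N$. Any $N-T$ columns thus form an invertible Vandermonde matrix, as in [5].

## VIII. Discussion

The interpolation step and the one-time pad step take the place of the upper and lower entropy bounds of [1], respectively. Each is carried out once for the entire protocol. The simplification comes from keeping all the private messages, which are coins, and discarding the redundant broadcasts. The adversaries' own broadcasts need no analysis because the protocol already says how to compute them. For the same reason, the proof never uses the form of $f$ beyond its degree and the fact that it is computed locally from earlier messages.

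Like [1, Theorem 1], our result concerns honest-but-curious users and exact finite field arithmetic. It does not cover the secure truncation used in the experiments of [1], and it does not limit what the final model itself reveals.

## IX. Conclusion and Future Directions

The privacy of CLOVER follows from interpolation and the one-time pad once the coins are placed at the adversaries' evaluation points. It holds against a coalition exactly when the honest columns of the combining matrix have full row rank. A natural next step is to find an equally short analysis of training with truncation, where the padding is only approximately uniform.

## Appendix: Necessity of the Rank Condition

*Proof of Theorem 2:* Choose a row vector $v\ne0$ with $v\boldsymbol\Lambda_{\mathcal H}=0$, and let $\mu=v\boldsymbol\Lambda$. Then $\mu$ is supported on $\mathcal T$. It is nonzero because the first $N-T$ columns of $\boldsymbol\Lambda$ are independent. For a matrix $A$ with $N-T$ equal row blocks $A^{(r)}$, write $v*A=\sum_r v_rA^{(r)}$. By (1),

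$$
v*\boldsymbol\Lambda[A_i]=\sum_{i\in\mathcal T}\mu_iA_i. \tag{9}
$$

The adversaries therefore know the matrix $\mathbf P=v*\mathbf W_1(0)$, which is uniform since $\mu\neq0$. They also know $v*\phi$ in the first call, whose input is $f=w_1x$. From the broadcasts they obtain

$$
v*\varphi(\beta_k)+v*\phi(\beta_k)=\mathbf P\,x(\beta_k),\qquad k\in[K], \tag{10}
$$

that is, the product of $\mathbf P$ with every sample.

Now fix all the data except the features of one honest sample. Set these to $\epsilon(1,0,\dots,0)^{\mathrm T}$, with $\epsilon$ uniform on $\{1,-1\}$. In (2), changing the sign of $\epsilon$ negates one column of each of $\mathbf U_0$, $\mathbf Z_1$, and $\mathbf E_1$. It leaves $\mathbf U_1$, all later layers, and $\mathbf G_1=\mathbf E_1\mathbf U_0^{\mathrm T}$ unchanged. Hence $\mathbf W(J)$ does not depend on $\epsilon$, and $H(\epsilon\mid\mathbf D_{\mathcal T},\mathbf W(J))=1$ bit.

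On the other hand, the adversaries know the first column $\mathbf a$ of $\mathbf P$, and by (10) they know $\epsilon\mathbf a$. These determine $\epsilon$ unless $\mathbf a=0$, which has probability at most $1/p$. Thus $H(\epsilon\mid\mathcal M_{\mathcal T},\mathbf D_{\mathcal T},\mathbf W(J))\le1/p$ bits, and the result follows. □
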